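\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\begin{document}

\title{A Short Proof of a Corrected Actor-Critic Convergence Theorem for Robust Learning-based Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The robust learning-based predictive controller of Zhang, Liu, Xu, Yu, and Chen replaces the online optimization of tube MPC by barrier-regularized actor-critic learning. Its convergence theorem asserts that the costate and control errors are ultimately bounded and that, for a Schur stable predictor, these errors and the weight errors vanish with the network residuals and the regularization. In this paper, we show that the second assertion is false as printed, and we prove a corrected theorem from one energy inequality, applied first to the critic and then to the actor. We keep the learning-rate condition and the bounds on the networks and barrier derivatives of the original proof. Boundedness follows directly from the a priori bounds on the critic weight and the control used there. For a Schur stable predictor, the output errors converge to zero if the perturbations are square summable and a costate mismatch, which the original proof sets to zero, is small relative to the control error. If the features are also persistently exciting, the weights converge and summability is unnecessary. Scalar examples show that the added conditions cannot simply be omitted.
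\end{abstract}

\begin{IEEEkeywords}
Model predictive control, actor-critic learning, barrier functions, convergence, persistent excitation.
\end{IEEEkeywords}

\section{Introduction}

Model predictive control (MPC) enforces constraints by solving an optimal control problem at every sampling instant. Tube MPC \cite{mayne} extends this to disturbed systems by keeping the state near a nominal trajectory. An exact solution is not needed for convergence: a feasible input sequence that does no worse than the shifted previous one is enough \cite{scokaert,feller}.

Reinforcement learning offers one way to produce such sequences, and actor-critic networks were used inside the prediction interval in \cite{xu,dong}. Zhang \emph{et al.} \cite{source} combined this idea with a Koopman predictor, a tube, and barrier functions, and called the result robust learning-based predictive control (r-LPC). Their Theorem~1 states that the learning converges. Its proof expands a Lyapunov difference entry by entry, separately for the two networks, and introduces more than twenty auxiliary matrices and constants. We know of no other proof of that theorem. A later Lyapunov analysis \cite{later} concerns a different architecture.

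In this paper, we avoid these expansions. First, both learning rules are written as the same perturbed gradient step, for which the learning-rate condition of \cite{source} says that the unperturbed step dissipates energy. One inequality then serves both networks and yields a finite-time error estimate. Second, we identify what the theorem needs. It cannot be proved as printed, because it is false. Our version differs from it in three ways.
\begin{enumerate}
\item The bounds assumed in the course of the original proof are stated as hypotheses.
\item The original proof applies the optimality equations at the successor state produced by the actor, although they hold at the optimal successor. It thus sets a mismatch to zero. We require only that this mismatch be small relative to the control error.
\item We add persistent excitation (PE) for the convergence of the weights. For the outputs we need either PE or square summable perturbations, which includes the zero perturbations treated in \cite{source}.
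\end{enumerate}
Counterexamples are given for each of the three points. For completeness, we also include the short standard proof of closed-loop feasibility and robustness for an ellipsoidal terminal set. The weight re-initialization formula and the disturbance-free stability theorem of \cite{source} are not considered.

The tools are classical. The energy inequality is of the kind known for the LMS algorithm \cite{hassibi}. Convergence under PE is standard in adaptive control \cite{anderson}, and we obtain it by Datko's argument \cite{datko}. Treating the critic before the actor and iterating $A^\top$ backward in time are ideas from \cite{source}. Our contribution is the common form of the two rules and the resulting short proof. No result of these papers is used without proof.

Section II recalls the control problem, and Section III the learning rules. Section IV states the results, Section V gives the counterexamples, and Section VI concludes. The proofs are in the Appendix.

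\textbf{Notation:} We use the Euclidean norm for vectors and the Frobenius norm and inner product for matrices, and $\|z\|_Q^2=z^\top Qz$. The adjoint of a linear map $T$ is $T^\top$. For a sequence $q$, we write $q=q(\tau)$, $q^+=q(\tau+1)$, and $\Delta q=q^+-q$. For an integer interval $I=[s,t)$, we set $\|q\|_I^2=\sum_{\tau\in I}\|q(\tau)\|^2$. The index $\star$ stands for $c$ (critic) or $a$ (actor).

\section{Problem formulation and preliminaries}

\subsection{Control problem}
The lifted plant is $z^+=Az+Bu+w$, $x=Cz+v$, with $w\in\mathcal D$, $v\in\mathcal V$, and constraints $x\in\mathcal X$, $u\in\mathcal U$. The nominal predictor and the applied control are
\begin{equation}\label{eq:pred}
\hat z^+=A\hat z+B\hat u,\qquad u=\hat u+K(z-\hat z),
\end{equation}
where $F=A+BK$ is Schur stable. Let $\hat x=C\hat z$. The tube sets $\mathcal O_z$ and $\mathcal O_x=C\mathcal O_z\oplus\mathcal V$ and the tightened constraints $\mathcal Z$ and $\hat{\mathcal U}$ satisfy
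\[
F\mathcal O_z\oplus\mathcal D\subseteq\mathcal O_z,\quad
C\mathcal Z\oplus\mathcal O_x\subseteq\mathcal X,\quad
\hat{\mathcal U}\oplus K\mathcal O_z\subseteq\mathcal U.
\]
A \emph{plan} is a sequence of $N$ nominal inputs. It is \emph{feasible} if these inputs lie in $\hat{\mathcal U}$, the predicted states lie in $\mathcal Z$, and the last state lies in a terminal set $\mathcal Z_f$.

\subsection{Barrier functions and cost}
Every barrier $\mathcal B$ is convex and $C^2$ on an open convex domain, with $\mathcal B(0)=0$ and $\nabla\mathcal B(0)=0$. This is the usual recentering \cite{wills}, and it is forced by the bound $\mathcal B(z)\le z^\top Hz$ used in \cite{source}. The cost $\bar V$ of a plan is the sum of $N$ stage costs $r$ and a terminal cost $\bar V_f$, where
\begin{align*}
r(\hat z,\hat u)&=\|\hat z\|_{\bar Q}^2+\|\hat u\|_R^2+\mu\mathcal B_z(\hat z)+\mu\mathcal B_u(\hat u),\\
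\bar V_f(\hat z)&=\|\hat z\|_P^2+\mu\mathcal B_f(\hat z),
\end{align*}
with $\bar Q,R,P\succ0$ and $\mu>0$. Put
\[
\ell(\hat z)=2\bar Q\hat z+\mu\nabla\mathcal B_z(\hat z),\quad
G(\hat u)=2R\hat u+\mu\nabla\mathcal B_u(\hat u).
\]
Convexity of $\mathcal B_u$ gives
\begin{equation}\label{eq:mono}
\|G(u_1)-G(u_2)\|\ge 2\sigma_{\min}(R)\|u_1-u_2\|.
\end{equation}

\section{Actor-critic learning in the prediction interval}

\subsection{Optimality equations}
Let the prediction time $\tau$ start at $0$. Denote by $\lambda^*$ and $\hat u^*$ the optimal costate and control at $(\hat z(\tau),\tau)$. The \emph{mismatch} between the actual and the optimal successor is
\[
\zeta=\lambda^*(\hat z^+,\tau+1)-\lambda^*(A\hat z+B\hat u^*,\tau+1).
\]
Along the predicted trajectory, the optimality equations therefore read
\begin{equation}\label{eq:opt}
\begin{aligned}
\lambda^*&=\ell(\hat z)+A^\top(\lambda^{*+}-\zeta),\\
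G(\hat u^*)&=-B^\top(\lambda^{*+}-\zeta).
\end{aligned}
\end{equation}
At each step a terminal state $\hat z_f(\tau)\in\mathcal Z_f$ is also sampled. Given feature vectors $h_c,h_a$ depending on $(\hat z,\tau)$, and the critic feature $h_f$ at the terminal sample, the ideal weights and the residuals satisfy
\begin{gather*}
\lambda^*=W_c^\top h_c+\bar\epsilon_c,\qquad
\hat u^*=W_a^\top h_a+\bar\epsilon_a,\\
\nabla\bar V_f(\hat z_f)=W_c^\top h_f+\bar\epsilon_f.
\end{gather*}

\subsection{Learning rules}
The actor applies $\hat u=\hat W_a^\top h_a$. The critic predicts $\hat\lambda^+=\hat W_c^\top h_c^+$ with its current weight, and the actor's target $\hat u_d$ solves $G(\hat u_d)=-B^\top\hat\lambda^+$. Define the linear maps
\[
T_cX=(X^\top h_c-A^\top X^\top h_c^+,\ X^\top h_f),\quad T_aX=X^\top h_a.
\]
The losses of \cite{source} are
\begin{align*}
\delta_c&=\|(\ell(\hat z),\nabla\bar V_f(\hat z_f))-T_c\hat W_c\|^2+\bar\mu\beta_c(\hat W_c),\\
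\delta_a&=\|G(\hat u_d)-G(T_a\hat W_a)\|^2+\bar\mu\beta_a(\hat W_a).
\end{align*}
Here $\beta_c$ is a sum of barriers of $\hat W_c^\top h_c$ and $\hat W_c^\top h_f$, and $\beta_a=\mathcal B_u(\hat W_a^\top h_a)$. Both are convex in the weight and minimal at zero. The factor $\bar\mu\ge0$ may depend on $\tau$. The weights follow
\begin{equation}\label{eq:rule}
\hat W_\star^+=\hat W_\star-\gamma_\star\nabla\delta_\star(\hat W_\star),
\end{equation}
where $\gamma_\star>0$, and the states, features, and $\hat u_d$ are held fixed in the differentiation. As in \cite{source}, we consider runs on which these quantities are defined. Finally, let $b_\star=\nabla\beta_\star(\hat W_\star)$ and
\[
S_c=I,\qquad S_a=G'(\hat u)\int_0^1G'\big(\hat u+\omega(\hat u_d-\hat u)\big)\,d\omega,
\]
where $G'$ is the symmetric Jacobian of $G$.

\section{Main theoretical results}

We use the following assumptions, with constants independent of $\tau$ and $N$.
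\begin{enumerate}
\item[(H1)] $\|W_\star\|\le W_{\star,m}$, $\|h_\star\|\le h_{\star,m}$, and $\|\bar\epsilon_\star\|\le\bar\epsilon_{\star,m}$. The critic bounds also cover $h_f$ and $\bar\epsilon_f$.
\item[(H2)] $\bar\mu$, $b_c$, $b_a$, and $S_a$ are bounded.
\item[(H3)] There is $\kappa>0$ such that the matrices
\[
G_{\star1}=2\gamma_\star S_\star-2\gamma_\star^2S_\star^\top T_\star T_\star^\top S_\star
\]
satisfy $\xi^\top G_{\star1}\xi\ge\kappa\|\xi\|^2$ for all $\xi$.
\end{enumerate}

\begin{remark}
All three come from \cite{source}. (H1) is its Assumption (A4). Its proof takes the barrier gradients to be bounded, and its relaxed barriers have bounded Hessians, which gives (H2). As quadratic forms, $G_{c1}$ and $G_{a1}$ are the matrices of the same names in its Appendix, where $S_a$ is written $\bar R_1\bar R_2$ (with the factor $\mu$ omitted). Its condition $\bar G_{c1},\bar G_{a1}>0$ requires them to stay positive after a nonnegative margin is subtracted, and so implies (H3). We read that condition uniformly in $\tau$, as its constant error bounds require. The margin in $\bar G_{c1}$ is printed with a plus sign, but the step that produces it gives a minus sign.
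\end{remark}

Let $\tilde W_\star=W_\star-\hat W_\star$ and $\|\tilde W\|^2=\|\tilde W_c\|^2+\|\tilde W_a\|^2$. The output errors and the size of the perturbations are
\begin{gather*}
e_c=\lambda^{*+}-\hat\lambda^+,\qquad e_a=\hat u^*-\hat u,\\
\nu=\|\bar\epsilon_c\|+\|\bar\epsilon_c^+\|+\|\bar\epsilon_f\|+\|\bar\epsilon_a\|+\sqrt{\bar\mu}.
\end{gather*}
The PE condition asks for $L\in\mathbb N$ and $\rho>0$ such that
\begin{equation}\label{eq:pe}
\sum_{\tau=s}^{s+L-1}h_\star h_\star^\top\succeq\rho I\quad\text{for all $s$ and $\star=c,a$.}
\end{equation}
We write $p\lesssim q$ if $p$ is at most a constant times $q$. The constant may depend on $A$, $R$, $\gamma_\star$, an upper bound for $\|B\|$, the constants in (H1)--(H3), and, when \eqref{eq:pe} is assumed, $L$ and $\rho$. It never depends on time or on $N$. Limits refer to a run of \eqref{eq:rule} continued for all $\tau$, which is the limit $\tau\to N$, $N\to\infty$ of \cite{source}.

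\begin{theorem}[Convergence of actor-critic]\label{th:main}
Assume (H1)--(H3).

1) If $\|\hat W_c\|\le W_{c,m}$ and $\|\hat u\|\le u_m$ along the run, then for all $\tau$
\begin{align*}
\|e_c\|&\le\eta_c:=2W_{c,m}h_{c,m}+\bar\epsilon_{c,m},\\
\|e_a\|&\le\eta_a:=u_m+W_{a,m}h_{a,m}+\bar\epsilon_{a,m}.
\end{align*}

2) Let $A$ be Schur stable. There is $\theta>0$, depending only on the data allowed in $\lesssim$, such that if
\begin{equation}\label{eq:small}
\|\zeta\|\le\theta\|e_a\|\quad\text{for all }\tau,
\end{equation}
then for every $I=[0,t)$
\begin{equation}\label{eq:gain}
\|e_c\|_I+\|e_a\|_I\lesssim\|\tilde W(0)\|+\|\nu\|_I.
\end{equation}
Hence $e_c,e_a\to0$ if $\sum_\tau\nu^2<\infty$, and in particular if the residuals and $\bar\mu$ are zero.

3) If \eqref{eq:pe} holds in addition to the hypotheses of 2), then
\[
\limsup_{\tau\to\infty}\big(\|\tilde W\|+\|e_c\|+\|e_a\|\big)\lesssim\limsup_{\tau\to\infty}\nu.
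\]
Hence $\hat W_\star\to W_\star$ and $e_\star\to0$ if the residuals and $\bar\mu$ tend to zero. \hfill$\blacksquare$
\end{theorem}
Proof: see Appendices~\ref{ap:lemma} and~\ref{ap:main}. \hfill$\square$

\begin{remark}
Part 1) is the first assertion of \cite[Theorem~1]{source}. The proof there assumes $\|\hat W_c\|\le W_{c,m}$ explicitly. It also keeps $\hat u$ in $\hat{\mathcal U}$, which Algorithm~1 of \cite{source} needs to be bounded. Under these bounds the assertion is just the triangle inequality. Parts 2) and 3) assume neither bound. They correspond to the second assertion, whose original proof takes $\nu=0$ and uses \eqref{eq:opt} with $\zeta=0$, a special case of \eqref{eq:small}.
\end{remark}

\begin{remark}
If $\lambda^*(\cdot,\tau)$ has Lipschitz constant $L_\lambda$ for all $\tau$, then $\|\zeta\|\le L_\lambda\|B\|\|e_a\|$. Thus \eqref{eq:small} holds whenever $L_\lambda\|B\|\le\theta$, however poor the current actor is. Without \eqref{eq:small}, the same proof gives the estimates in 2) and 3) with $\nu+\|\zeta\|$ in place of $\nu$.
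\end{remark}

We turn to the closed loop, in which $\hat z$ is propagated by \eqref{eq:pred}. The \emph{backup plan} at time $k+1$ is obtained from the plan at time $k$ by deleting its first input and appending $K\hat z(k+N|k)$. A learned plan is accepted if it is feasible and costs no more than the backup. Otherwise the backup is used. The first input of the chosen plan is applied. As in the corresponding proof of \cite{source}, we assume:
\begin{enumerate}
\item[(H4)] $\mathcal B_z$ and $\mathcal B_u$ are finite everywhere, with Hessians at most $2H_z$ and $2H_u$, and
\[
P-F^\top PF=\bar Q+\mu H_z+K^\top(R+\mu H_u)K.
\]
The set $\mathcal Z_f=\{y:\|y\|_Z\le1\}\subseteq\mathcal Z$, $Z\succ0$, satisfies $F\mathcal Z_f\subseteq\mathcal Z_f$ and $K\mathcal Z_f\subseteq\hat{\mathcal U}$. Its barrier is $\mathcal B_f(y)=-\log(1-\|y\|_Z^2)$.
\end{enumerate}

\begin{theorem}[Feasibility and robustness]\label{th:loop}
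Assume (H4). Let $z(0)-\hat z(0)\in\mathcal O_z$, and let the initial plan be feasible with finite cost. Then every chosen plan is feasible, and $x(k)\in\mathcal X$, $u(k)\in\mathcal U$ for all $k$. Moreover, $\hat z,\hat u,\hat x\to0$, and the distances of $z,u,x$ to $\mathcal O_z,K\mathcal O_z,\mathcal O_x$ tend to zero. \hfill$\blacksquare$
\end{theorem}
Proof: see Appendix~\ref{ap:loop}. \hfill$\square$

This is Theorem~3 of \cite{source} together with the first assertion of its Theorem~2. The argument is that of \cite{mayne,scokaert,feller}, and we claim no novelty for it. It uses nothing about the networks, so the counterexamples below do not affect it.

\section{Counterexamples}

All examples are scalar and unconstrained, so the barriers are zero. We take $\bar\mu=0$ and $B=1$. Let $P$ be the stabilizing solution of the Riccati equation and $K$ the optimal gain, so that $\lambda^*=2P\hat z$ and $\hat u^*=K\hat z$ for every horizon. Unless stated otherwise, $\gamma_c=1/4$, $|\hat z_f|\le1$, $h_c=h_a=\hat z$, and $h_f=\hat z_f$. Then $W_c=2P$, $W_a=K$, and $\nu=0$.

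In each example, $A$ is Schur stable, and the squared operator norm of $T_c$ and the feature $h_a$ satisfy $\gamma_c\|T_c\|^2\le2/3$ and $4\gamma_aR^2h_a^2\le1/2$. Hence (H1)--(H3) hold. So does $\bar G_{c1},\bar G_{a1}>0$, once the free margin parameters of \cite{source} are chosen small.

\begin{example}[Excitation]
Take any $|A|<1$, $\hat z(0)=0$, $\hat W_c(0)=W_c$, and $\hat W_a(0)\ne W_a$. The state stays at zero, so $\zeta=0$ and $h_a=0$. Neither weight ever changes, and $\hat W_a\not\to W_a$.
\end{example}

\begin{example}[Mismatch]\label{ex:two}
Take $A=0$, $\bar Q=R=P=1/2$, $\gamma_a=1/2$, and $\hat W_c(0)=W_c=1$. The critic stays exact. Since $\hat u_d=-\hat u$,
\[
\hat z^+=\hat W_a\hat z,\qquad \hat W_a^+=(1-2\hat z^2)\hat W_a.
\]
From $\hat z(0)=\hat W_a(0)=1$ we get $|\hat z|=1$ and $\hat W_a=(-1)^\tau$. Thus \eqref{eq:pe} holds and $\nu=0$, but $|e_a|=1$ for all $\tau$.

The same failure occurs for invertible $A$. Take $A=1/2$, $2\bar Q=141$, $R=4$, $\gamma_c=17/540$, $\gamma_a=2^{-11}$, and $\hat z_f=0$. Substitution in \eqref{eq:rule} shows that $(|\hat z|,\hat W_c,\hat W_a)$ alternates between $(1,129,7/2)$ and $(4,112,-3/4)$. Divergence of related learning rules is known from \cite{fairbank}.
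\end{example}

\begin{example}[Summability and a priori bounds]
This is the drift phenomenon of \cite{sethares}. Take $A=0$, $\bar Q=R=P=1/2$, and $\hat z(0)=\hat W_c(0)=0$. Then $\hat z=\hat u=\zeta=0$ throughout. Choose $W_c=0$ and $h_f=\hat z_f^{\,q}$ with $q\in\{1,2\}$, so that $\nu=|\hat z_f|$. Let $h_c(0,\tau)$ be $1$ at times $\tau_1<\tau_2<\cdots$ and $0$ otherwise. The critic obeys
\[
\hat W_c^+=\big(1-\tfrac12h_c^2-\tfrac12h_f^2\big)\hat W_c+\tfrac12h_f\hat z_f.
\]
Sample $\hat z_f=1/j$ on $[\tau_{j-1},\tau_j)$, with $\tau_0=0$. While $h_c=0$, the weight approaches $j^{q-1}$. We can therefore take $\tau_j$ so large that
\[
|e_c(\tau_j-1)|=|\hat W_c(\tau_j-1)|\ge j^{q-1}/2.
\]
For $q=1$, the weight stays in $[0,1]$ and $\nu\to0$, but $e_c\not\to0$. So summability in part 2) cannot be replaced by $\nu\to0$. For $q=2$, the error $e_c$ is unbounded. So the bound on $\hat W_c$ cannot be removed from part 1).
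\end{example}

\section{Conclusions}

This paper derives the convergence of r-LPC learning from one energy inequality. Under the bounds and the learning-rate condition of the original proof, and for a Schur stable predictor with a small mismatch, the output errors converge when the perturbations are square summable. With PE, the weights converge as soon as the perturbations vanish. Condition \eqref{eq:small} is only sufficient, and finding a sharp replacement is left for future work.

\appendix

\subsection{The energy inequality}\label{ap:lemma}

\begin{lemma}\label{le:energy}
Let
\begin{equation}\label{eq:form}
X^+=X-2\gamma T^\top S(TX+d)+\gamma\bar\mu b,
\end{equation}
where $T$, $S$, $b$, and $\bar\mu\ge0$ are bounded, $\langle X,b\rangle$ is bounded above, and $(\gamma,S,T)$ satisfies (H3). Put $\sigma=\|d\|+\sqrt{\bar\mu}$. Then, on every $I=[s,t)$,
\[
\|X(t)\|+\|TX\|_I+\|\Delta X\|_I\lesssim\|X(s)\|+\|\sigma\|_I.
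\]
\end{lemma}

\textbf{Proof}: Let $\xi=TX$ and write $X^+=X-2\gamma T^\top S\xi+p$. Then $\|p\|\lesssim\sigma$ and
\[
\langle X,p\rangle=-2\gamma\xi^\top Sd+\gamma\bar\mu\langle X,b\rangle\lesssim\|\xi\|\sigma+\sigma^2.
\]
By (H3), $\|X-2\gamma T^\top S\xi\|^2\le\|X\|^2-2\kappa\|\xi\|^2$. Hence, for constants $c_1$ and $c_2$,
\begin{align*}
\|X^+\|^2&\le\|X\|^2-2\kappa\|\xi\|^2+c_1(\|\xi\|\sigma+\sigma^2)\\
&\le\|X\|^2-\kappa\|\xi\|^2+c_2\sigma^2.
\end{align*}
Sum over $I$, and use $\|\Delta X\|\lesssim\|\xi\|+\sigma$. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:main}}\label{ap:main}

1) Apply the triangle inequality to
\begin{equation}\label{eq:err}
e_c=\tilde W_c^\top h_c^++\bar\epsilon_c^+,\qquad e_a=\tilde W_a^\top h_a+\bar\epsilon_a,
\end{equation}
noting that $\tilde W_a^\top h_a=W_a^\top h_a-\hat u$.

2) By the chain rule, both rules \eqref{eq:rule} have the form \eqref{eq:form}, with $X=\tilde W_\star$ and
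\[
d_c=(\ell(\hat z),\nabla\bar V_f(\hat z_f))-T_cW_c,\qquad d_a=\hat u_d-T_aW_a.
\]
For the actor we used that the gradient of $\|G(\hat u_d)-G(\hat u)\|^2$ in $\hat u$ is $-2S_a(\hat u_d-\hat u)$. Since $\beta_\star$ is convex and minimal at zero, $\langle\hat W_\star,b_\star\rangle\ge0$. Thus $\langle\tilde W_\star,b_\star\rangle\le\|W_\star\|\|b_\star\|$, and Lemma~\ref{le:energy} applies to both networks. Fix $I=[s,t)$ and put
\[
y_\star=\tilde W_\star^\top h_\star,\qquad E=\|\tilde W(s)\|+\|\nu\|_I+\|\zeta\|_I.
\]

\emph{Critic.} By \eqref{eq:opt}, $d_c=(A^\top\zeta+\bar\epsilon_c-A^\top\bar\epsilon_c^+,\ \bar\epsilon_f)$. The lemma gives
\[
\|\tilde W_c(t)\|+\|T_c\tilde W_c\|_I+\|\Delta\tilde W_c\|_I\lesssim E.
\]
Now $\tilde W_c^\top h_c^+=y_c^+-\Delta\tilde W_c^\top h_c^+$, and the first component of $T_c\tilde W_c$ is $y_c-A^\top\tilde W_c^\top h_c^+$. Therefore
\[
y_c=A^\top y_c^++g,\qquad \|g\|_I+\|y_c(t)\|\lesssim E.
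\]
Solving backward from $t$,
\[
y_c(\tau)=(A^\top)^{t-\tau}y_c(t)+\sum_{j=0}^{t-\tau-1}(A^\top)^jg(\tau+j).
\]
As $\sum_j\|A^j\|<\infty$, the triangle inequality yields $\|y_c\|_{[s,t+1)}\lesssim E$. By \eqref{eq:err}, $\|e_c\|_I\lesssim E$.

\emph{Actor.} By \eqref{eq:opt}, $G(\hat u_d)-G(\hat u^*)=B^\top(e_c-\zeta)$. Since $d_a=\hat u_d-\hat u^*+\bar\epsilon_a$, inequality \eqref{eq:mono} gives $\|d_a\|_I\lesssim E$. The lemma now gives
\[
\|\tilde W_a(t)\|+\|y_a\|_I+\|\Delta\tilde W_a\|_I\lesssim E,
\]
and $\|e_a\|_I\lesssim E$ by \eqref{eq:err}.

Together, these bounds show that
\[
M:=\|\tilde W(t)\|+\|\Delta\tilde W\|_I+\sum_{\star}\big(\|y_\star\|_I+\|e_\star\|_I\big)\le c_0E
\]
for a constant $c_0$. Take $\theta=1/(2c_0)$. Under \eqref{eq:small} we have $c_0\|\zeta\|_I\le M/2$, so
\begin{equation}\label{eq:window}
M\le2c_0\big(\|\tilde W(s)\|+\|\nu\|_I\big).
\end{equation}
The case $s=0$ proves \eqref{eq:gain}.

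3) Let $t=s+nL$, and split $I$ into $n$ blocks $J=[j,j+L)$. On each block, $\|\tilde W(\tau)-\tilde W(j)\|\le\sqrt L\|\Delta\tilde W\|_J$. Hence \eqref{eq:pe} gives
\[
\rho\|\tilde W_\star(j)\|^2\le\|\tilde W_\star(j)^\top h_\star\|_J^2\lesssim\|y_\star\|_J^2+\|\Delta\tilde W\|_J^2.
\]
Summing over $\star$ and over the blocks shows that $\|\tilde W(j)\|\lesssim M/\sqrt n$ for some block. Apply \eqref{eq:window} on $[j,t)$ and then on $I$ to get
\[
\|\tilde W(s+nL)\|\le c_3\big(\|\tilde W(s)\|/\sqrt n+\|\nu\|_I\big),
\]
with $c_3$ independent of $n$ and $s$. Fix $n\ge4c_3^2$. Every $nL$ steps, the weight error is then halved up to the term $c_3\|\nu\|_I$. Iterating gives $\limsup\|\tilde W\|\le2c_3\sqrt{nL}\,\limsup\nu$, and \eqref{eq:err} bounds the output errors. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:loop}}\label{ap:loop}

Taylor's formula gives $0\le\mathcal B_z\le\|\cdot\|_{H_z}^2$ and $0\le\mathcal B_u\le\|\cdot\|_{H_u}^2$. Invariance of $\mathcal Z_f$ gives $\|Fy\|_Z\le\|y\|_Z$. So (H4) implies
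\[
r(y,Ky)+\bar V_f(Fy)\le\bar V_f(y),\qquad y\in\operatorname{Int}\mathcal Z_f.
\]
The backup of a feasible plan is therefore feasible, and the chosen plans satisfy $\bar V(k+1)\le\bar V(k)-r(\hat z(k),\hat u(k))$. Since $\bar V\ge0$, the stage costs are summable, so $\hat z,\hat u,\hat x\to0$. The error $z-\hat z$ obeys $(z-\hat z)^+=F(z-\hat z)+w$ and stays in $\mathcal O_z$. Hence $u-\hat u\in K\mathcal O_z$ and $x-\hat x\in\mathcal O_x$, which gives the constraints and the three limits. \hfill$\square$

\end{document}
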